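# Accelerating Cyclic Projections onto Arbitrary Convex Sets by Fractional Extrapolation, with an Application to Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much the cyclic projection method can be accelerated by extrapolating the results of its sweeps. For any $m\ge2$ closed convex sets with a common point in a real Hilbert space, we give an explicit extrapolation whose constraint violation after $N$ sweeps is $O(N^{-1/2-1/m})$, compared with the classical $O(N^{-1/2})$. For $m\ge3$, no method that stays in the affine span of the starting point and the sweep results has a better worst-case order. For any composition of $m$ proximity operators that has a fixed point, a variant reaches the fixed-point residual $O((\log N/N)^{1+2/m})$. This beats the order $1/N$, which is optimal for general nonexpansive operators. As an application, a strongly monotone equilibrium problem with a Lipschitz diagonal subgradient, over linearly regular constraints given by proximity operators, is solved to accuracy $\varepsilon$ in $O(\varepsilon^{-2m/(m+2)}\log^2(1/\varepsilon))$ sweeps. The constants depend on $m$, and the methods store all previous iterates.

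**Keywords:** acceleration; cutter; cyclic projections; equilibrium problem; extrapolation

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $m\ge 2$ is an integer. Our starting point is the following problem, studied by Promsinchai and Nimana [1].

**Problem 1 (BEP).** *Given cutters $T_1,\dots,T_m$ on $\mathcal H$ with $C:=\bigcap_{i=1}^m\operatorname{Fix}T_i\neq\emptyset$, and $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishing on the diagonal, find $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$.*

Methods for such problems [1,2] avoid projecting onto $C$. The method of [1] reaches the constraints through the *sweep* $T$, where
$$S_0:=Id,\qquad S_i:=T_i\cdots T_1,\qquad T:=S_m .$$
It moves along $Tx-x$ with the extrapolated step size of Cegielski and Censor [3], which extends the Gearhart–Koshy step [4]. The purpose of extrapolation is speed. However, for projections onto general convex sets $C_i$, the cutter inequality gives the same guarantee with or without it: the best of $N$ sweeps has violation $\max_i\operatorname{dist}(x,C_i)=O(N^{-1/2})$. This leads to the question of the present paper: *can any extrapolation of the sweeps improve this order for arbitrary convex sets, and by how much?*

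Two special cases are understood. For two sets, the sweep is a projected gradient step, so Nesterov's method [5,6] gives $O(1/N)$. For subspaces, $T$ is linear and its numerical range lies in a Stolz domain [7], which makes polynomial acceleration [8] available. See [9] for the Gearhart–Koshy step on subspaces, and [10,11] for recent work on Chebyshev acceleration of alternating projections.

Neither argument applies to three or more convex sets. There is no spectrum, and Baillon, Combettes and Cominetti [12] proved that the limit cycles of the sweep have no variational characterization. One can treat $T$ simply as a nonexpansive operator. Then Halpern's iteration gives $\|x-Tx\|=O(1/N)$ [13], which is optimal in that class [14]. Inserted in the cutter inequality, this again gives only the violation $O(N^{-1/2})$. We know of no earlier improvement of either order for sweeps over $m\ge3$ general convex sets.

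We show that acceleration is possible for every $m$, and we find its exact exponent.

- For projections onto convex sets with a common point, we obtain the violation $O(N^{-1/2-1/m})$ (Theorem 1). Under linear regularity with constant $\chi$, the distance to $C$ is halved in $O(\chi^{2m/(m+2)})$ sweeps, in place of the classical $O(\chi^2)$ (Corollary 1).
- For proximity operators with $\operatorname{Fix}T\ne\emptyset$, even when $C=\emptyset$, we obtain the residual $O((\log N/N)^{1+2/m})$ (Theorem 2 and Corollary 2).
- Under Assumption 1 below, **BEP** is solved in $O(\varepsilon^{-2m/(m+2)}\log^2(1/\varepsilon))$ sweeps (Theorem 3).
- For $m\ge 3$, the exponents in the first two items are optimal among extrapolation methods in the sense of Definition 1 (Theorem 4).

Our main method has the form of the Auslender–Teboulle scheme [15], but it averages the past with the weights of a fractional integral of order $2/m$. The analysis uses Zames–Falb multipliers [16], which were brought into optimization in [17]. The new step is to find a multiplier that absorbs the non-symmetry of the whole sweep (Lemma 2).

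Section 2 prepares the multiplier. Section 3 contains the algorithms and their rates. Section 4 gives the lower bound, and Section 5 lists the limitations.

## 2. Preliminaries

The following facts can be found in [18]. For a proper lower semicontinuous convex function $h$, the *proximity operator* is defined by
$$y=\operatorname{prox}_h x\iff x-y\in\partial h(y).$$
Both $\operatorname{prox}_h$ and $Id-\operatorname{prox}_h$ are nonexpansive. Moreover, $\operatorname{prox}_h$ is a cutter whenever it has a fixed point:
$$\|\operatorname{prox}_hx-z\|^2\le\|x-z\|^2-\|x-\operatorname{prox}_hx\|^2\qquad(z\in\operatorname{Fix}\operatorname{prox}_h).\tag{1}$$
The projection $P_K$ onto a closed convex set and its relaxations $(1-\lambda)Id+\lambda P_K$, $0<\lambda\le1$, are proximity operators.

**Definition 1.** *An extrapolation method started at $u$ evaluates $T$ at points*
$$x^k\in u+\operatorname{span}\{Tx^l-x^l:l<k\},\qquad k=0,1,\dots$$
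*Its output after $N$ sweeps belongs to $u+\operatorname{span}\{Tx^l-x^l:l<N\}$. The coefficients may be chosen in any way, even with full knowledge of the problem.*

This class contains the methods of [3,4], the method of [1] with $f=0$, Halpern's iteration, and inertial and Anderson-type schemes applied to $T$.

**Definition 2.** *The operators $T_i$ are $\chi$-regular, where $\chi\ge1$, if $C\ne\emptyset$ and $\operatorname{dist}(x,C)\le\chi\max_i\|x-T_ix\|$ for all $x\in\mathcal H$.*

Put $a:=2/m$ and $v:=1-1/m$. For complex $|\zeta|<1$, define
$$B(\zeta):=v+\frac1m(1-\zeta)^{-a}=\sum_{j\ge0}b_j\zeta^j,\qquad M(\zeta):=\frac1{B(\zeta)}=1-\sum_{j\ge1}p_j\zeta^j .$$
Since $|\arg(1-\zeta)^{-a}|<\pi/m$, the function $B$ has no zeros. Explicitly,
$$b_0=1,\qquad b_j=\frac1m\prod_{l=1}^j\frac{l-1+a}{l}\quad(j\ge1),\qquad s_k:=\sum_{j=0}^kb_j=v+\frac1m\prod_{l=1}^k\Big(1+\frac al\Big).$$
We also write $\kappa_N:=v+N^a/m$. For a power series $A(\zeta)=\sum_j A_j\zeta^j$ and a sequence $(x^k)_{k\ge0}$, we set $(A*x)^k:=\sum_{j=0}^kA_jx^{k-j}$.

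The sign assertion in the next lemma is an instance of Kaluza's theorem [19].

**Lemma 1.** *We have $p_j\ge0$ and $\sum_jp_j\le1$. Furthermore,*
$$s_k=1+\sum_{j=1}^kp_js_{k-j},\qquad \sum_{k=0}^{N-1}s_k\ge \frac{N\kappa_N}2 .$$

**Proof.** The ratios $b_{j+1}/b_j$ are nondecreasing, since they equal $a/m$ for $j=0$ and $(j+a)/(j+1)$ for $j\ge1$. The identity $MB=1$ reads $b_n=\sum_{j=1}^np_jb_{n-j}$ for $n\ge1$. Hence $p_1=b_1>0$ and, by induction,
$$p_{n+1}=\sum_{j=1}^np_jb_{n-j}\Big(\frac{b_{n+1}}{b_n}-\frac{b_{n+1-j}}{b_{n-j}}\Big)\ge0 .$$
As $M>0$ on $[0,1)$, we get $\sum_j p_j\le1$. The sequence $s$ has generating function $B(\zeta)/(1-\zeta)$, so $M*s\equiv1$, which is the stated recursion. Finally, $1+a/l\ge(1+1/l)^a$ gives $s_k\ge v+(k+1)^a/m$, and $\sum_{k=1}^Nk^a\ge N^{1+a}/2$. □

For $o_0,\dots,o_{m-1}$ in the complexification of $\mathcal H$, define
$$Q_\zeta(o):=\|o_0\|^2+2\sum_{i=1}^{m-1}\operatorname{Re}\langle o_i-o_{i-1},M(\zeta)o_i\rangle .$$
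The next lemma is the reason for the exponent $2/m$.

**Lemma 2.** *(i) $Q_\zeta(o)\ge0$ for all $|\zeta|<1$.*

*(ii) Let $N\ge2$, and let $\zeta$ belong to the disc $D_N:=\{\zeta:|\zeta-(1-1/N)|\le1/(3N)\}$. Then $\|o_i\|^2\le3m\kappa_NQ_\zeta(o)$ for every $i$.*

**Proof.** Write $B=B(\zeta)$, $\varphi:=|\arg B|<\pi/m$, $t_i:=\|o_i\|$ and $t_m:=0$. By the Cauchy–Schwarz inequality,
$$Q_\zeta(o)\ge t_0^2+\frac1{|B|}\Big(2\cos\varphi\sum_{i=1}^{m-1}t_i^2-2\sum_{i=1}^{m-1}t_{i-1}t_i\Big).\tag{2}$$

(i) By continuity in $\zeta$ we may assume $\varphi>0$. Put $\sigma_i:=\sin((m-i)\varphi)$. Then $\sigma_i>0$ for $i<m$, $\sigma_m=0$, and $\sigma_{i-1}+\sigma_{i+1}=2\sigma_i\cos\varphi$. Insert
$$2t_{i-1}t_i\le\frac{\sigma_i}{\sigma_{i-1}}t_{i-1}^2+\frac{\sigma_{i-1}}{\sigma_i}t_i^2$$
into (2). The terms $t_i^2$ with $i\ge1$ cancel, so it suffices to show that $|B|\ge\sigma_1/\sigma_0$.

Let $\psi:=\pi/m-\varphi$. The number $B$ lies in the sector with vertex $v$ and half-angle $\pi/m$, and therefore $|B|\sin\psi\ge v\sin(\pi/m)$. This gives
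$$|B|\ge v\sin\varphi\,(\cot\varphi+\cot\psi),\qquad\text{whereas}\qquad\frac{\sigma_1}{\sigma_0}=\sin\varphi\,(\cot\varphi-\cot m\varphi).$$
It remains to check that $m\cot m\varphi-\cot\varphi\ge-(m-1)\cot\psi$. By the multiplication formula for the cotangent, the left side equals $\sum_{j=1}^{m-1}\cot(\varphi+j\pi/m)$. Every argument in this sum lies in $(0,\pi-\psi]$, so every term is at least $-\cot\psi$.

(ii) On $D_N$ we have $|\arg(1-\zeta)|<1/2$ and $2/(3N)\le|1-\zeta|\le2/3$. Hence $\varphi\le1/m$, $|B|\le\frac32\kappa_N$, and
$$|B|\ge v+\tfrac1m(3/2)^{2/m}\cos(1/m)\ge1 .$$
Put $E:=\sum_{i=1}^m(t_{i-1}-t_i)^2$, so that $t_i^2\le(m-i)E$. Since $|B|\ge1$, inequality (2) yields
$$|B|\,Q_\zeta(o)\ge E-2(1-\cos\varphi)\sum_{i=1}^{m-1}t_i^2\ge E-\frac1{m^2}\cdot\frac{m^2}2E=\frac E2\ge\frac{t_i^2}{2m}.\qquad□$$

**Lemma 3.** *Let $o_0,\dots,o_{m-1}$ be sequences in $\mathcal H$, let $K\ge0$ and $0<r<1$. Put*
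$$q^k:=\|o_0^k\|^2+2\sum_{i=1}^{m-1}\langle o_i^k-o_{i-1}^k,(M*o_i)^k\rangle,\qquad O_i(\zeta):=\sum_{k=0}^Ko_i^k\zeta^k .$$
*Then*
$$\sum_{k=0}^Kr^{2k}q^k=\frac1{2\pi}\int_0^{2\pi}Q_{re^{\mathrm i\theta}}\big(O(re^{\mathrm i\theta})\big)\,d\theta\ge0 .$$

**Proof.** The Taylor coefficients of $MO_i$ of index $k\le K$ are $(M*o_i)^k$. The later ones are paired with vanishing coefficients of $O_i-O_{i-1}$. The equality is thus Parseval's identity, and the inequality follows from Lemma 2(i). □

## 3. Algorithms and Their Convergence Results

We begin with the feasibility problem, which is the case $f=0$ of **BEP**.

---

**Algorithm 1: Fractional extrapolation cyclic method**

**Initialization:** Take $u\in\mathcal H$ and $N\ge2$. Set $z^{-1}:=u$.

**Step 1.** For $k=0,\dots,N-1$, compute
$$x^k:=\frac1{s_k}\Big(z^{k-1}+\sum_{j=1}^kb_jz^{k-j}\Big),\qquad z^k:=z^{k-1}+s_k(Tx^k-x^k).$$

**Step 2.** With $\omega_k:=(1-1/N)^ks_k$, return
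$$\hat x:=\sum_{k<N}\omega_kTx^k\Big/\sum_{k<N}\omega_k .$$

---

**Remark 1.** The step size $s_k$ grows like $k^{2/m}$ and depends on no data other than $m$. For $m=2$ it is $s_k=(k+2)/2$, as in Nesterov's method.

**Theorem 1.** *Let $T_i=P_{C_i}$, where $C_1,\dots,C_m$ are closed convex sets with $C=\bigcap_iC_i\ne\emptyset$, and let $R:=\operatorname{dist}(u,C)$. Then the output of Algorithm 1 satisfies $\|\hat x-z\|\le\|u-z\|$ for all $z\in C$, and*
$$\max_{i}\operatorname{dist}(\hat x,C_i)\le33R\sqrt{\frac{m}{N\kappa_N}}\le\frac{33\,mR}{N^{1/2+1/m}} .$$

**Proof.** Put
$$y_i^k:=S_ix^k,\qquad Y_i^k:=s_ky_i^k,\qquad o_i:=Y_i-Y_m\qquad(0\le i\le m).$$
By Step 1,
$$o_0^k=z^{k-1}-z^k,\qquad Y_m^k=\sum_{j=0}^kb_jz^{k-j}.\tag{3}$$
The second identity shows that $(M*Y_i)^k=z^k+(M*o_i)^k$.

Fix $z\in C$. By Lemma 1,
$$(M*Y_i)^k-z=(y_i^k-z)+\sum_{j=1}^kp_js_{k-j}\,(y_i^k-y_i^{k-j}),$$
and all the coefficients are nonnegative. For $i\ge1$, the points $z$ and $y_i^{k-j}$ belong to $C_i$. The vector $o_{i-1}^k-o_i^k=s_k(y_{i-1}^k-y_i^k)$ is an outer normal to $C_i$ at $y_i^k$. Therefore
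$$\langle o_{i-1}^k-o_i^k,\ z^k-z+(M*o_i)^k\rangle\ge0 .$$
We sum over $i=1,\dots,m$ and use $o_m=0$. By (3),
$$2\langle o_0^k,z^k-z\rangle=\|z^{k-1}-z\|^2-\|z^k-z\|^2-\|o_0^k\|^2 .$$
With $q^k$ as in Lemma 3, we obtain
$$q^k\le\|z^{k-1}-z\|^2-\|z^k-z\|^2 .\tag{4}$$

The individual terms $q^k$ may be negative. However, letting $r\uparrow1$ in Lemma 3 gives $\sum_{k\le K}q^k\ge0$ for each $K$. Thus $\|z^K-z\|\le\|u-z\|$. By (3), $\hat x$ is a convex combination of the points $z^k$, and the first assertion follows.

Now take $z=P_Cu$. Multiply (4) by the decreasing weights $r^{2k}$ and sum over $k<N$. Lemma 3 with $K=N-1$ gives
$$\frac1{2\pi}\int_0^{2\pi}Q_{re^{\mathrm i\theta}}\big(O(re^{\mathrm i\theta})\big)\,d\theta\le R^2\qquad(0<r<1).$$
The integrand is nonnegative. The disc $D_N$ has area $\pi/(9N^2)$ and lies in an annulus of width $2/(3N)$ inside the unit disc. Hence the mean of $Q_\zeta(O(\zeta))$ over $D_N$ is at most $12NR^2$. Since $\|O_i\|^2$ is subharmonic, Lemma 2(ii) implies
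$$\|O_i(1-1/N)\|^2\le36\,mN\kappa_NR^2 .$$

Let $\Omega:=\sum_{k<N}\omega_k$. The point $\Omega^{-1}\sum_k\omega_ky_i^k$ belongs to $C_i$ and differs from $\hat x$ by $\Omega^{-1}O_i(1-1/N)$. Lemma 1 and $(1-1/N)^{N-1}\ge1/e$ give $\Omega\ge N\kappa_N/(2e)$. Consequently,
$$\operatorname{dist}(\hat x,C_i)\le12eR\sqrt{m/(N\kappa_N)} .$$
It remains to note that $12e<33$ and $\kappa_N\ge N^{2/m}/m$. □

As $\kappa_N\ge1$, this bound is never worse than the classical $R\sqrt{m/N}$ by more than an absolute factor.

**Corollary 1.** *In the setting of Theorem 1, suppose that the projections are $\chi$-regular and that $N\ge(66m\chi)^{2m/(m+2)}$. Let $u^0:=u$, and let $u^{n+1}$ be the output of Algorithm 1 started at $u^n$. Then there is $u^\infty\in C$ with $\|u^n-u^\infty\|\le2^{1-n}R$ for all $n$.*

**Proof.** Theorem 1 gives $\operatorname{dist}(u^{n+1},C)\le\frac12\operatorname{dist}(u^n,C)$. It also gives $\|u^l-P_Cu^n\|\le\|u^n-P_Cu^n\|$ for $l\ge n$. Thus $\|u^l-u^n\|\le2^{1-n}R$, and the sequence converges to a point of $C$. □

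To treat a nonzero bifunction we need to approximate a particular point of $C$. We therefore introduce an anchored version. It applies to all proximity operators, with or without a common fixed point.

---

**Algorithm 2: Anchored fractional extrapolation cyclic method**

**Initialization:** Take $u\in\mathcal H$ and $r\in(0,1)$. Set $\beta:=B(r^2)$ and $z^{-1}:=0$.

**Step 1.** For $k=0,1,\dots$, compute
$$x^k:=u+\frac1\beta\Big(rz^{k-1}+\sum_{j=1}^kb_jr^{2j}z^{k-j}\Big),\qquad z^k:=rz^{k-1}+\beta(Tx^k-x^k).$$

---

Put $\alpha:=(1-r)/\beta\in(0,1)$. We have $(2-2r)^{-a}/m\le\beta\le B(r)\le(1-r)^{-a}$, and so
$$(1-r)^{1+a}\le\alpha\le2m(1-r)^{1+a}.\tag{5}$$
By the contraction principle, there is a unique pair $(\bar x,\bar y)$ with
$$\bar y=T\bar x,\qquad\bar x=(1-\alpha)\bar y+\alpha u .$$
Iterating this contraction guarantees the factor $1-\alpha$ per sweep. By (5), the next theorem improves this to $1-c_m\alpha^{m/(m+2)}$ with $c_m>0$. The scaling by $r$ and $r^2$ follows the pattern of the triple momentum method [20].

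**Theorem 2.** *Let $T_i=\operatorname{prox}_{h_i}$ for arbitrary proper lower semicontinuous convex functions $h_1,\dots,h_m$. Then Algorithm 2 satisfies*
$$\|Tx^k-\bar y\|\le3B(r)\,r^k\|u-\bar y\|\qquad(k\ge0).$$

**Proof.** Put
$$y_i^k:=S_ix^k,\qquad\bar y_i:=S_i\bar x,\qquad e_i^k:=y_i^k-\bar y_i,\qquad d_i:=e_i-e_m .$$
Let $M_r(\zeta):=M(r^2\zeta)$, $\pi_j:=p_jr^{2j}$ and $g:=M_r*e_m$.

We first derive an inequality for $g$. For $i\ge1$, the convex function
$$\tilde h_i(y):=h_i(y)-h_i(\bar y_i)-\langle\bar y_{i-1}-\bar y_i,y-\bar y_i\rangle$$
is nonnegative and vanishes at $\bar y_i$. Moreover, $d_{i-1}^k-d_i^k\in\partial\tilde h_i(y_i^k)$. Test this subgradient at the convex combination $\sum_{j=1}^k\pi_jy_i^{k-j}+(1-\sum_{j=1}^k\pi_j)\bar y_i$. This gives
$$\langle d_{i-1}^k-d_i^k,(M_r*e_i)^k\rangle\ge\tilde h_i(y_i^k)-\sum_{j=1}^k\pi_j\tilde h_i(y_i^{k-j}).$$
Multiply by $r^{-2k}$ and sum over $k\le K$. On the right, $\tilde h_i(y_i^l)$ has the coefficient $r^{-2l}(1-\sum_{j\le K-l}p_j)\ge0$. Summing also over $i$, we get
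$$\sum_{k\le K}r^{-2k}\Big(\langle d_0^k,g^k\rangle+\sum_{i=1}^{m-1}\langle d_{i-1}^k-d_i^k,(M_r*d_i)^k\rangle\Big)\ge0 .$$
Lemma 3, applied to $o_i^k=r^{-2k}d_i^k$, gives
$$\sum_{k\le K}r^{-2k}\Big(\|d_0^k\|^2-2\sum_{i=1}^{m-1}\langle d_{i-1}^k-d_i^k,(M_r*d_i)^k\rangle\Big)\ge0 .$$
Adding twice the first inequality to the second yields
$$\sum_{k\le K}r^{-2k}\|g^k\|^2\le\sum_{k\le K}r^{-2k}\|g^k+d_0^k\|^2 .\tag{6}$$

Next we use the recursion. Step 1 gives $\beta(y_m^k-u)=\sum_{j=0}^k b_jr^{2j}z^{k-j}$, that is, $z=\beta M_r*(y_m-u)$. With $W(\zeta):=(1-r\zeta)M_r(\zeta)$, it follows that
$$(W*(y_m-u))^k=y_m^k-x^k=-d_0^k-\alpha(u-\bar y).$$
Substituting $y_m^k-u=e_m^k-(u-\bar y)$ and setting $g^{-1}:=0$, we find
$$g^k+d_0^k=rg^{k-1}+c_k(u-\bar y),\qquad c_k:=\sum_{j\le k}W_j-\alpha .\tag{7}$$

We claim that $\sum_kr^{-k}|c_k|\le3$. We have $c_0=1-\alpha$. Since $W(1)=\alpha$, for $k\ge1$ we have
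$$r^{-k}c_k=\tau_k-\tau_{k-1},\qquad\text{where}\quad\tau_k:=\sum_{j>k}p_jr^{2j-k}.$$
For fixed $j$, the sequence $k\mapsto r^{2j-k}\mathbf 1_{\{k<j\}}$ rises to at most $1$ and then drops to $0$. Its total variation is at most $2$, and the claim follows from $\sum_j p_j\le1$.

Finally, put $G_k:=r^{-k}\|g^k\|$ and $\phi_k:=r^{-k}|c_k|\,\|u-\bar y\|$. By (6) and (7),
$$G_K^2\le\sum_{k\le K}(2G_{k-1}\phi_k+\phi_k^2).$$
Induction on $K$ gives $G_K\le\sum_{k\le K}\phi_k\le3\|u-\bar y\|$. Therefore
$$\|e_m^k\|=\Big\|\sum_{j=0}^kb_jr^{2j}g^{k-j}\Big\|\le3B(r)r^k\|u-\bar y\|.\qquad□$$

For $N\ge5$, let $\delta_N:=3\ln N/N\in(0,1)$. Denote by $\mathcal A_N(u)$ the point $Tx^N$ produced by Algorithm 2 with $r=1-\delta_N$. Computing it takes $N+1$ sweeps.

**Corollary 2.** *Let $T_1,\dots,T_m$ be proximity operators, let $N\ge5$, and put $y:=\mathcal A_N(u)$.*

*(i) If $\operatorname{Fix}T\ne\emptyset$, then $\|y-Ty\|\le(4m+12)\,\delta_N^{1+2/m}\operatorname{dist}(u,\operatorname{Fix}T)$.*

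*(ii) If the operators are $\chi$-regular, then $\|y-P_Cu\|\le6m\chi\,\delta_N^{1/2+1/m}\operatorname{dist}(u,C)$.*

**Proof.** Write $\delta=\delta_N$, and let $z\in\operatorname{Fix}T$. From $\|\bar y-z\|\le(1-\alpha)\|\bar y-z\|+\alpha\|u-z\|$ we get $\|u-\bar y\|\le2\|u-z\|$. Since $r^N\le N^{-3}\le\delta^3$ and $B(r)\le\delta^{-a}$, Theorem 2 gives
$$\|y-\bar y\|\le6\delta^{1+a}\|u-z\|.\tag{8}$$

(i) We have $\|\bar y-T\bar y\|\le\|\bar x-\bar y\|=\alpha\|u-\bar y\|$. Thus $\|y-Ty\|\le2\|y-\bar y\|+2\alpha\|u-z\|$, and the assertion follows from (5) and (8).

(ii) Take $z=P_Cu$, and put $D:=\|u-z\|$ and $E:=\sum_{i=1}^m\|\bar y_{i-1}-\bar y_i\|^2$. Since $Id-T_i$ is nonexpansive,
$$\|\bar y-T_i\bar y\|\le\|\bar y_{i-1}-\bar y_i\|+\|\bar y-\bar y_{i-1}\|\le2\sqrt{mE}.$$
Hence $\langle u-z,\bar y-z\rangle\le D\operatorname{dist}(\bar y,C)\le2\chi D\sqrt{mE}$. By (1),
$$\begin{aligned}E\le\|\bar x-z\|^2-\|\bar y-z\|^2&=2\alpha\langle u-\bar y,\bar y-z\rangle+\alpha^2\|u-\bar y\|^2\\&\le4\alpha\chi D\sqrt{mE}-2\alpha\|\bar y-z\|^2+4\alpha^2D^2 .\end{aligned}$$
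The first term in the last line is at most $E+4\alpha^2m\chi^2D^2$. Therefore
$$\|\bar y-z\|^2\le3\alpha m\chi^2D^2\le6m^2\chi^2\delta^{1+a}D^2 .$$
Together with (8) and $m\chi\ge2$, this proves (ii). □

We now return to **BEP**.

**Assumption 1.**

*(A1) There is $\rho>0$ with $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in\mathcal H$.*

*(A2) There is an $L$-Lipschitz map $F:\mathcal H\to\mathcal H$ such that $Fx$ is a subgradient of $f(x,\cdot)$ at $x$, for every $x$.*

*(A3) The operators $T_1,\dots,T_m$ are $\chi$-regular proximity operators.*

**Theorem 3.** *Under Assumption 1, **BEP** has a unique solution $x^*$. Choose $N\ge5$ with $\theta:=6m\chi\delta_N^{1/2+1/m}\le\rho^2/(4L^2)$. For any $w^0\in\mathcal H$, set*
$$w^{n+1}:=\mathcal A_N\big(w^n-\rho L^{-2}Fw^n\big).$$
*Then*
$$\|w^n-x^*\|\le\Big(1-\frac{\rho^2}{4L^2}\Big)^n\|w^0-x^*\|+\frac{4\theta\|Fx^*\|}\rho .$$
*In particular, for fixed problem data, accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ evaluations of $F$ and $O(\varepsilon^{-2m/(m+2)}\log^2(1/\varepsilon))$ sweeps.*

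**Proof.** By (A2), $\langle Fx,y-x\rangle\le f(x,y)$, so (A1) makes $F$ $\rho$-strongly monotone. With $\lambda:=\rho/L^2$, the map $Id-\lambda F$ is therefore a contraction with constant $q\le1-\rho^2/(2L^2)$. The fixed point $x^*$ of $P_C(Id-\lambda F)$ satisfies $f(x^*,y)\ge\langle Fx^*,y-x^*\rangle\ge0$ for $y\in C$. Uniqueness follows from (A1).

For $u:=w^n-\lambda Fw^n$ we have
$$\|P_Cu-x^*\|\le q\|w^n-x^*\|,\qquad\operatorname{dist}(u,C)\le\|u-x^*\|\le\|w^n-x^*\|+\lambda\|Fx^*\|.$$
Corollary 2(ii) gives $\|w^{n+1}-x^*\|\le(q+\theta)\|w^n-x^*\|+\theta\lambda\|Fx^*\|$. Iterating this inequality proves the bound. To make $\theta=O(\varepsilon)$, it suffices to take $N$ of order $\varepsilon^{-2m/(m+2)}\log(1/\varepsilon)$. □

**Remark 2.** Assumption 1 is stronger than the hypotheses of [1], but it covers both experiments there. The map $F$ is linear, and finitely many intersecting half-spaces are linearly regular by Hoffman's bound. The operators used there are $P_{C_i}$ and $(Id+P_{C_i})/2$.

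**Remark 3.** Theorem 1 does not extend to arbitrary cutters, as the standard example of [21] shows. Let
$$C=\{x\in\mathbb R^{N+1}:x_j\ge(N+1)^{-1/2}\text{ for all }j\},$$
and let $T$ project onto a most violated half-space. Start from $u=0$, so that $R=1$. After $N$ evaluations, every extrapolation method returns a point with a zero coordinate. Its residual is at least $(N+1)^{-1/2}$.

## 4. A Worst-Case Example

We now show that the exponents of Theorem 1, Corollary 1 and Corollary 2(i) cannot be improved, even for subspaces. The polynomial estimate is a form of Szegő's inequality at a corner [22], and we include its proof. The configuration of lines is familiar from the study of Bargmann invariants [23].

In this section $m\ge3$, $N\ge1$ and $\omega:=e^{2\pi\mathrm i/m}$. Put
$$\mu_t:=1-t+t\omega,\qquad\eta:=\frac{(mN)^{-1-a}}{8m},\qquad t_0:=\frac\eta{64}.$$
Let $\mathcal P_N$ be the set of real polynomials $p$ of degree at most $N$ with $p(1)=1$.

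**Lemma 4.** *Every $p\in\mathcal P_N$ satisfies $\max_{t_0\le t\le1-t_0}|p(\mu_t^m)|\ge3/4$.*

**Proof.** Let $\Pi$ be the filled regular polygon with vertices $\omega^j$. It contains the disc $|\xi|\le1/2$. Put $P(\xi):=p(\xi^m)$, $n:=mN$ and $A:=\max_\Pi|P|\ge1$. By the maximum principle and rotational symmetry, $A=\max_{0\le t\le1}|P(\mu_t)|$.

For $|w|\ge1$, define
$$\Psi(w):=1+\frac wm(1-1/w)^{1+a}(1+1/w)^{1-a}.$$
On the unit circle, $\Psi-1$ has modulus at most $4/m\le|\omega-1|$, and its argument is $\pm(\pi/2+\pi/m)$ where it is nonzero. So $\Psi$ maps the circle into the two edges of $\Pi$ that meet at $1$.

Let $\tilde P$ be any polynomial of degree at most $n$. The maximum principle for $w^{-n}\tilde P(\Psi(w))$ on $|w|\ge1$ gives
$$|\tilde P(1+h)|\le e\max_\Pi|\tilde P|,\qquad\text{where}\quad h:=\Psi(1+1/n)-1\in[4\eta,1].$$
Let $\lambda:=h/(1+h)\ge2\eta$. If $|\xi-1|\le\eta$, then $\xi=(1-\lambda)(1+h)+\lambda c$ for some $c\in\Pi$. Taking $\tilde P(\cdot):=P((1-\lambda)\,\cdot+\lambda c)$ and using the convexity of $\Pi$, we get $|P(\xi)|\le eA$.

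The Schwarz lemma now gives $|P(\xi)-1|\le4A|\xi-1|/\eta$ for $|\xi-1|\le\eta$. Hence $|P(\mu_t)-1|\le A/8$ for $t\le t_0$ and, by rotational symmetry, for $t\ge1-t_0$. If $A\le2$, then $|P(\mu_{t_0})|\ge3/4$. If $A>2$, then $1+A/8<A$, so the maximum $A$ is attained in $[t_0,1-t_0]$. □

**Theorem 4.** *Let $m\ge3$, $N\ge1$ and $\gamma:=(mN)^{-1-2/m}/(64m^3)$. There are subspaces $C_1,\dots,C_m$ of a Euclidean space with $C=\{0\}$, and a unit vector $u$, with the following properties. The projections $T_i=P_{C_i}$ are $2\gamma^{-1/2}$-regular. The output $x$ of every extrapolation method started at $u$ satisfies, after $N$ sweeps,*
$$\operatorname{dist}(x,C)\ge\frac1{\sqrt2},\qquad\max_i\operatorname{dist}(x,C_i)\ge\sqrt{\frac\gamma2},\qquad\|x-Tx\|\ge\frac\gamma{\sqrt2}.$$

**Proof.** By Lemma 4, the closed sets $\{p\in\mathcal P_N:|p(\mu_t^m)|^2\le1/2\}$, $t\in[t_0,1-t_0]$, have empty intersection. Any $N+1$ of them with distinct values $\mu_t^m$ have a compact intersection. Hence finitely many of them, with parameters $t_1,\dots,t_J$, already have empty intersection. By the theorem of the alternative for convex inequalities [24], there are $\nu_j\ge0$ with sum $1$ such that
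$$\sum_j\nu_j|p(\mu_{t_j}^m)|^2\ge\frac12\qquad\text{for all }p\in\mathcal P_N.\tag{9}$$

Regard $(\mathbb C^2)^J$ as a real Euclidean space. Define
$$\ell_i(t):=(\sqrt{1-t},\sqrt t\,\omega^{-i}),\qquad C_i:=\bigoplus_j\mathbb C\,\ell_i(t_j),\qquad u:=(\sqrt{\nu_j}\,\ell_m(t_j))_j .$$
In the block with parameter $t$ we have $\ell_0=\ell_m$ and $T_i\ell_{i-1}=\mu_t\ell_i$. Thus $T\ell_m=\mu_t^m\ell_m$. Moreover, for $t\in[t_0,1-t_0]$,
$$1-|\mu_t|^2=4t(1-t)\sin^2(\pi/m)\ge8t_0/m^2=\gamma .$$
In this block $\|T_1+T_m\|=1+|\mu_t|$. Consequently, for every vector $y$,
$$\operatorname{dist}(y,C_1)^2+\operatorname{dist}(y,C_m)^2\ge\gamma\|y\|^2/2 .$$
This proves that $C=\{0\}$ and gives the regularity constant.

Since $T$ is linear, induction on the number of sweeps shows that $x=p(T)u$ for some $p\in\mathcal P_N$. By (9), $\|x\|^2\ge1/2$. Each block of $x$ is a multiple of $\ell_m$, so $\operatorname{dist}(x,C_1)^2\ge\gamma\|x\|^2$. Finally, $|1-\mu_t^m|\ge1-|\mu_t|^2\ge\gamma$ gives $\|x-Tx\|\ge\gamma\|x\|$. □

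Algorithms 1 and 2 are extrapolation methods. Hence, for each fixed $m\ge3$, the best worst-case guarantees in this class are as follows.

| Quantity, for $m$ closed convex sets | Classical guarantee | Optimal order |
|---|---|---|
| Violation after $N$ sweeps ($C\ne\emptyset$) | $N^{-1/2}$ | $N^{-1/2-1/m}$ |
| Sweeps to halve $\operatorname{dist}(x,C)$ ($\chi$-regular case) | $\chi^2$ | $\chi^{2m/(m+2)}$ |
| Residual after $N$ sweeps ($\operatorname{Fix}T\ne\emptyset$) | $N^{-1}$ | $N^{-1-2/m}$, up to a power of $\log N$ |

## 5. Conclusions

Cyclic projections onto any finite family of closed convex sets with a common point can be accelerated by extrapolating the sweep results. For fixed $m\ge3$, the optimal exponent for arbitrary convex sets is the same as for subspaces. The acceleration extends to limit cycles, although these have no variational characterization, and to equilibrium problems satisfying Assumption 1.

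The results have three limitations. First, the gain decreases as $m$ grows, and Theorem 4 shows that this is unavoidable for extrapolation methods. That theorem does not cover methods that use the intermediate vectors $S_ix$ as search directions, or that call each projection at freely chosen points. With free calls, Nesterov's method applied to $\sum_i\operatorname{dist}(\cdot,C_i)^2$ gives the violation $O(1/N)$. Second, we do not claim that Theorem 3 is optimal, and the logarithm in Corollary 2(i) may be removable. Third, our algorithms keep all previous iterates, unlike the method of [1]. We leave open whether the same orders can be attained with bounded storage.
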